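\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\Wass}{\mathsf{Wass}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Kernel Limit for Recurrent Neural Networks Trained on Ergodic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lam, Sirignano and Spiliopoulos showed that a recurrent neural network (RNN) with $N$ hidden units, a simplified recurrent weight matrix and output scaling $N^{-\beta}$, $1/2<\beta<1$, converges to the solution of an infinite-dimensional kernel ODE when it is trained online on an ergodic data sequence. We give a short, self-contained proof of their theorem. The rescaled displacement of each hidden unit is compared directly with its limit, so that the fluctuations of the data have to be averaged only along a deterministic trajectory. A covariance bound then replaces the Poisson equation, and a single scalar recursion controls all the errors. The proof needs weaker assumptions, applies with or without clipping, and gives the improved rate $N^{-\min(1-\beta,\,\beta-1/2)}$.
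\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network (RNN) reads a data sequence one term at a time and stores a summary of the past in a hidden layer, its memory \cite{Elman}. In online training the parameters are updated after every observation. The data, the memory and the parameters then evolve together, the first two by steps of order one and the last by small steps.

The wide limits of feedforward networks trained on independent samples are well understood. They include the neural tangent kernel limit \cite{JGH,COB}, the mean-field limit \cite{MMN}, and the scalings in between \cite{YS}. For RNNs trained on sequences of fixed length, see \cite{ALM,CE}. Lam, Sirignano and Spiliopoulos \cite{LSS} treat online training on a single sequence whose length grows with the width $N$. Their network is
\begin{equation}\label{eq:rnn}
S^i_{k+1}=\sigma\Big((W^i)^\top X_k+\frac1N\sum_{j=1}^N B^jS^j_k\Big),
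\qquad
\hat Y_k=\frac1{N^\beta}\sum_{i=1}^N C^iS^i_{k+1},
\end{equation}
where $X_k\in\R^d$ is the input, $(C^i,W^i,B^i)\in\R\times\R^d\times\R$ are the parameters of unit $i$, and $\beta\in(1/2,1)$. The prediction $\hat Y_k$ is clipped at a level $N^\gamma$ before it enters the parameter updates. Their main result \cite[Theorem 3.3]{LSS} says that, over $NT$ training steps, the network follows a linear ODE up to an error $N^{-\epsilon}$ in $L^1$, where
\begin{equation}\label{eq:oldrate}
\epsilon=(1-\beta-2\gamma)\wedge\gamma\wedge(\beta-\tfrac12).
\end{equation}

The proof in \cite{LSS}, which is the only one we know of, passes through four approximations of the increments of the output and three auxiliary processes. It averages over the data while the function being averaged still depends on the past of the data. This is handled by a family of Poisson equations, regularity estimates for their solutions, and a martingale decomposition. Poisson equations play the same role in the later papers \cite{LSW,RTRL}.

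We make the comparisons in the opposite order. The limit ODE can be written as an equation for a deterministic vector field $p_t$, which predicts that a unit starting at $\theta=(c,w)$ will be near $\theta+N^{\beta-1}p_t(\theta)$ at step $Nt$. We first replace the training residual by the residual of this limit, and only then average over the data. The functions to be averaged are now deterministic, so it is enough to expand a square and sum the covariances. The price of the replacement is the accumulated difference of the two residuals. The same quantity controls the error in the memory and the linearisation error, and it satisfies a linear recursion. The clipping needs no separate analysis, because for large $N$ it leaves the bounded limit prediction unchanged.

The ingredients have well-known origins. Linearisation about the initial parameters is the principle of lazy training \cite{JGH,COB}, and for feedforward networks the displacement of order $N^{\beta-1}$ appears in weak form in \cite{YS}. Comparing each unit with a limit copy that has the same initial value is the coupling of \cite{Sznitman}, used for neural networks in \cite{MMN}. Evaluating the noise along the averaged trajectory is classical in the theory of averaging \cite{Khasminskii,Kifer}. Variance bounds under Wasserstein contraction are developed in \cite{JO}. Our a-priori bound and our two contraction arguments for the memory adapt Appendix C.2 and Section 4 of \cite{LSS}, and are proved here in full. Our contribution is the way these are combined in Section \ref{S:output}.

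Section \ref{S:model} describes the model, and Section \ref{S:results} states the results. The statements about the memory are proved in Section \ref{S:memory}, and the kernel limit in Section \ref{S:output}. Appendix \ref{S:apriori} proves the a-priori bound on the parameters.

\section{Data, Model, and Assumptions}\label{S:model}

\subsection{The data sequence}

Fix any norm on $\R^n$. Let $\cP_1$ be the set of probability measures with a finite first moment, and let $\Wass_1$ be the $1$-Wasserstein distance. We use the following textbook facts \cite[Remark 6.5, Theorems 6.9 and 6.18]{Villani}. The space $(\cP_1,\Wass_1)$ is complete, convergence in it implies weak convergence, and
\begin{equation}\label{eq:KR}
\Wass_1(\rho,\tilde\rho)=\sup\Big\{\int G\,d\rho-\int G\,d\tilde\rho:\ G\text{ is $1$-Lipschitz}\Big\}.
\end{equation}
Unless stated otherwise, the norm is the Euclidean norm $|\cdot|$.

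The input $X_k\in\R^d$ and an unobserved state $Z_k\in\R^{d_z}$ form a time-homogeneous Markov chain $\xi_k=(X_k,Z_k)$ with kernel $P$. The target is $Y_k=f(\xi_k,\eta_k)\in\R$, where the noises $\eta_k$ are i.i.d.\ and independent of the chain.

\begin{assumption}[Data]\label{as:data}
There are constants $L<1$ and $C_x,C_y,L_f<\infty$ such that
\begin{enumerate}
\item $P(\xi,\cdot)\in\cP_1$ and $\Wass_1(P(\xi,\cdot),P(\tilde\xi,\cdot))\le L|\xi-\tilde\xi|$ for all $\xi,\tilde\xi$;
\item $|\xi_k|\le C_x$ for all $k$;
\item $|f|\le C_y$, and $f(\cdot,\eta)$ is $L_f$-Lipschitz for every $\eta$.
\end{enumerate}
\end{assumption}

\subsection{The recurrent network}

For a twice continuously differentiable function $h$, let $\|h\|_{C^2}$ be the largest of the supremum norms of $h$ and of its partial derivatives of orders one and two. The space $C^2_b$ consists of those $h$ for which this is finite.

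\begin{assumption}[Activation and initialisation]\label{as:init}
The activation $\sigma$ belongs to $C^2_b(\R)$; put $C_\sigma=\sup|\sigma|$ and $C_{\sigma'}=\sup|\sigma'|$. The triples $(C^i_0,W^i_0,B^i_0)$ are i.i.d.\ with law $\lambda$, have independent components, and are independent of $(\xi_k,\eta_k)_{k\ge0}$. Moreover,
\[
|C^i_0|\le K_c,\quad \E C^i_0=0,\quad \E|W^i_0|<\infty,\quad |B^i_0|\le K_b,\quad \kappa:=K_bC_{\sigma'}<1.
\]
\end{assumption}

We write $\mu_{c^2}=\E[(C^i_0)^2]$ and $\mu_b=\E B^i_0$, and we also denote the marginals of $\lambda$ by $\lambda$. Let $(C^i_k,W^i_k,B^i_k)$ be the parameters after $k$ updates, and define
\[
\varsigma_{x,u}(w)=\sigma(w^\top x+u),
\qquad
g^N_k(h)=\frac1{N^\beta}\sum_{i=1}^N C^i_k\,h(W^i_k),\quad h\in C^2_b(\R^d).
\]
Starting from $S^i_0=0$, the network \eqref{eq:rnn} runs during training as
\begin{equation}\label{eq:forward}
v_k=\frac1N\sum_{j=1}^N B^j_kS^j_k,\qquad
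S^i_{k+1}=\varsigma_{X_k,v_k}(W^i_k),\qquad
\hat Y_k=g^N_k(\varsigma_{X_k,v_k}).
\end{equation}
The dependence on $N$ is mostly left out of the notation.

\subsection{Training the parameters}

The training rule is \cite[Algorithm 1]{LSS}: online stochastic gradient descent with learning rate $\alpha N^{2\beta-2}$, $\alpha>0$, and with backpropagation through time truncated after one step. In terms of the residual $r_k=\psi^N(\hat Y_k)-Y_k$ and of $J^i_k=\sigma'((W^i_k)^\top X_k+v_k)$, it reads
\begin{equation}\label{eq:sgd}
\begin{aligned}
C^i_{k+1}&=C^i_k-\frac{\alpha}{N^{2-\beta}}\,r_k\,S^i_{k+1},\\
W^i_{k+1}&=W^i_k-\frac{\alpha}{N^{2-\beta}}\,r_k\,C^i_kJ^i_kX_k,\\
B^i_{k+1}&=B^i_k-\frac{\alpha}{N^{3-\beta}}\,r_k\sum_{j=1}^N C^j_kS^j_kJ^j_k.
\end{aligned}
\end{equation}

\begin{assumption}[Clipping]\label{as:clip}
For some fixed $\gamma>0$, the function $\psi^N:\R\to\R$ is $1$-Lipschitz and equals the identity on $[-N^\gamma,N^\gamma]$.
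\end{assumption}

This includes the case of no clipping, $\psi^N(y)=y$. Assumptions \ref{as:data}--\ref{as:clip} are in force from now on.

\begin{remark}\label{rmk:compare}
The hypotheses of \cite{LSS} imply ours. There, $P$ contracts $\Wass_2\ge\Wass_1$, the weights satisfy $\E|W^i_0|^2<\infty$ and $2\kappa^2<1$, and $\psi^N$ is a smooth function as in Assumption \ref{as:clip}. We do not need the further conditions that $\lambda$ has a density, $|\psi^N|\le2N^\gamma$, $\gamma<(1-\beta)/2$, and $L^2+2\mu_b^2C_{\sigma'}^2\E|W^i_0|^2<1$.
\end{remark}

Fix $T<\infty$. We write $a\lesssim b$ if $a\le C_Tb$ for a deterministic constant $C_T$. Such constants may depend on $T$ and on the model, but never on $N$, the time, the unit $i$ or the test function $h$. Set
\[
\theta^i_k=(C^i_k,W^i_k),\qquad \delta=N^{\beta-1},\qquad \Delta_k=\frac\delta N\sum_{m<k}|r_m|.
\]
Note that $N^{-1/2}\le\delta\le1$ and that $\Delta_k$ is nondecreasing in $k$.

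\begin{lemma}[A-priori bound]\label{lem:apriori}
Almost surely, for all $i$ and all $k\le NT$,
\[
|\theta^i_k-\theta^i_0|+|B^i_k-B^i_0|\lesssim\Delta_k\lesssim1.
\]
In particular, $|C^i_k|\le R$ and $|v_k|\le R$ for a constant $R\ge K_c$ that does not depend on $N$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{S:apriori}.
\end{proof}

\section{Main Results}\label{S:results}

\subsection{Limit of the memory layer}

The limit of the feedback $v_k$ is the sequence
\[
u_0=0,\qquad u_{k+1}=U(X_k,u_k),\qquad U(x,u)=\mu_b\int\sigma(w^\top x+u)\,\lambda(dw),
\]
which is a function of the data alone. The process $H_k=(X_k,Z_k,Y_k,u_k)$ takes values in the compact convex set
\[
D=\{H=(x,z,y,u):\ |(x,z)|\le C_x,\ |y|\le C_y,\ |u|\le K_bC_\sigma\}.
\]

\begin{lemma}[Wide limit of the memory]\label{lem:memory}
For $k\le NT$, we have $\E|v_k-u_k|\lesssim\E\Delta_k+N^{-1/2}$.
\end{lemma}

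\begin{proposition}[Ergodicity]\label{prop:ergodic}
The process $(H_k)$ is a Markov chain with a unique stationary law $\mu\in\cP_1$. The law of $H_k$ converges weakly to $\mu$, and $\mu(D)=1$. If $G_0,G_1,\ldots:D\to\R$ are deterministic $\Lambda$-Lipschitz functions, then
\begin{equation}\label{eq:variance}
\E\bigg|\sum_{m<k}\Big(G_m(H_m)-\int_D G_m\,d\mu\Big)\bigg|^2\lesssim\Lambda^2k .
\end{equation}
\end{proposition}

Both statements are proved in Section \ref{S:memory}.

\subsection{Limit of the outputs}

The kernel and the limit equation are
\begin{align}
\K_\lambda(h,\varsigma)&=\int\big[h(w)\varsigma(w)+\mu_{c^2}\nabla h(w)^\top\nabla\varsigma(w)\big]\,\lambda(dw),\notag\\
g_t(h)&=-\alpha\int_0^t\!\!\int_D\big(g_s(\varsigma_{x,u})-y\big)\,\K_\lambda(h,\varsigma_{x,u})\,\mu(dH)\,ds.\label{eq:ode}
\end{align}
A solution is a family $(g_t)_{t\le T}$ in the dual space $(C^2_b(\R^d))^*$ such that $g_s(\varsigma_{x,u})$ is integrable with respect to $\mu(dH)\,ds$ and \eqref{eq:ode} holds for all $t\le T$ and $h\in C^2_b(\R^d)$.

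\begin{theorem}[Kernel limit]\label{thm:main}
Let $\beta\in(1/2,1)$ and $\epsilon_*=(1-\beta)\wedge(\beta-\frac12)$. Equation \eqref{eq:ode} has a unique solution. There is a constant $C_T$ such that, for all $N\ge1$ and $h\in C^2_b(\R^d)$,
\begin{equation}\label{eq:main}
\sup_{t\in[0,T]}\E\big|g^N_{\lfloor Nt\rfloor}(h)-g_t(h)\big|\le\frac{C_T}{N^{\epsilon_*}}\|h\|_{C^2}.
\end{equation}
The predictions also converge: $\E|\hat Y_k-g_{k/N}(\varsigma_{X_k,u_k})|\le C_TN^{-\epsilon_*}$ for all $k\le NT$.
\end{theorem}

The proof is given in Section \ref{S:output}.

\begin{corollary}[{\cite[Theorem 3.3]{LSS}}]
Under the hypotheses of \cite{LSS}, for every $\gamma\in(0,(1-\beta)/2)$, the bound \eqref{eq:main} holds with the exponent $\epsilon$ of \eqref{eq:oldrate}.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} applies by Remark \ref{rmk:compare}, and $\epsilon\le\epsilon_*$. The measure $\mu$ is the same as in \cite{LSS}, since both are the limit of the laws of $H_k$.
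\end{proof}

\begin{remark}
Since $\epsilon\le(1-\beta)/3$ for every $\gamma$, the improvement is strict when $\beta>5/8$. If $\beta\le3/4$ and $\mu_{c^2}>0$, the exponent $\epsilon_*$ is optimal: take $t=0$ and $h\equiv1$, and apply the central limit theorem. For $\beta>3/4$ we prove no lower bound, but $N^{-\epsilon_*}$ is the order of the leading correction for feedforward networks \cite{YS}.
\end{remark}

\section{Proofs for the Memory Layer}\label{S:memory}

\subsection{Averaging over the hidden units}

Let $\zeta$ be a function of the data, and let $F$ be measurable with $|F(\zeta,\theta^i_0,B^i_0)|\le M$. Given the data, these $N$ variables are i.i.d. Computing the conditional variance of their average gives
\begin{equation}\label{eq:sampling}
\E\bigg|\frac1N\sum_{i=1}^NF(\zeta,\theta^i_0,B^i_0)-\int F(\zeta,\cdot)\,d\lambda\bigg|\le\frac M{\sqrt N}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
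Let $k+1\le NT$. By \eqref{eq:forward}, $v_{k+1}$ is the average over $j$ of $B^j_{k+1}\varsigma_{X_k,v_k}(W^j_k)$. This term differs from $B^j_0\varsigma_{X_k,u_k}(W^j_0)$ by at most
\[
C_\sigma|B^j_{k+1}-B^j_0|+\kappa C_x|W^j_k-W^j_0|+\kappa|v_k-u_k|.
\]
Given the data, $B^j_0\varsigma_{X_k,u_k}(W^j_0)$ has mean $u_{k+1}$. Hence Lemma \ref{lem:apriori} and \eqref{eq:sampling} yield
\[
\E|v_{k+1}-u_{k+1}|\le\kappa\,\E|v_k-u_k|+C_T\big(\E\Delta_{k+1}+N^{-1/2}\big).
\]
Since $v_0=u_0$, $\kappa<1$ and $\Delta_k$ is nondecreasing, induction gives the claim with the constant $C_T/(1-\kappa)$.
\end{proof}

\subsection{Averaging over time}

\begin{proof}[Proof of Proposition \ref{prop:ergodic}]
Write $H=(\xi,y,u)$ with $\xi=(x,z)$. By construction, $(H_k)$ is a Markov chain with transition operator
\[
QG(H)=\int\E\,G\big(\xi',f(\xi',\eta_0),U(x,u)\big)\,P(\xi,d\xi').
\]
We use the norm $\|H\|=A|\xi|+|y|+|u|$, where $A\ge1$ is so large that
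\[
q:=\max\Big\{\kappa,\ L+\frac{LL_f+\kappa\,\E|W^1_0|}{A}\Big\}<1.
\]
Let $G$ be $1$-Lipschitz for this norm. The integrand in $QG$ is $(A+L_f)$-Lipschitz in $\xi'$ and $1$-Lipschitz in the value of $U$. By Assumption \ref{as:data} and $|\mu_b|C_{\sigma'}\le\kappa$,
\begin{equation}\label{eq:contraction}
\begin{aligned}
|QG(H)-QG(\tilde H)|&\le(A+L_f)L|\xi-\tilde\xi|+\kappa\,\E|W^1_0|\,|x-\tilde x|+\kappa|u-\tilde u|\\
&\le q\|H-\tilde H\|.
\end{aligned}
\end{equation}
Taking $G=\|\cdot\|$ shows that $\rho\mapsto\rho Q$ maps $\cP_1$ to itself, and \eqref{eq:KR} shows that it is a $q$-contraction. It therefore has a unique fixed point $\mu$, to which the laws of $H_k$ converge. Since $D$ is closed, $\mu(D)=1$.

To prove \eqref{eq:variance}, subtract constants so that $\int G_m\,d\mu=0$. Extend $G_m$ to the whole space by composing it with the Euclidean projection onto $D$. The extension is $\Lambda$-Lipschitz for $|\cdot|$, and hence for the larger norm $\|\cdot\|$. By \eqref{eq:contraction}, $Q^nG_m$ is $\Lambda q^n$-Lipschitz. It has mean zero under $\mu$, and $D$ is bounded, so $\sup_D|Q^nG_m|\lesssim\Lambda q^n$ for all $n\ge0$. Thus, for $j\le m$,
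\[
\big|\E[G_j(H_j)G_m(H_m)]\big|=\big|\E[G_j(H_j)\,Q^{m-j}G_m(H_j)]\big|\lesssim\Lambda^2q^{m-j}.
\]
Expanding the square in \eqref{eq:variance} and summing the geometric series finishes the proof.
\end{proof}

\section{Proof of the Kernel Limit}\label{S:output}

The proof of Theorem \ref{thm:main} has four steps.
\begin{enumerate}
\item Subsection \ref{SS:limit} solves \eqref{eq:ode} in terms of a vector field $p_t$.
\item Subsection \ref{SS:unit} compares the displacement of each unit with $p_t$.
\item Subsection \ref{SS:linear} transfers this comparison to the output.
\item Subsection \ref{SS:final} closes the recursion for the error.
\end{enumerate}

\subsection{Solving the limit equation}\label{SS:limit}

For $\theta=(c,w)$, let $\Phi h(\theta)=(h(w),c\nabla h(w))$ be the gradient of $\theta\mapsto c\,h(w)$, and put
\[
\phi_{x,u}(\theta)=\Phi\varsigma_{x,u}(\theta)=\big(\sigma(w^\top x+u),\ c\,\sigma'(w^\top x+u)\,x\big).
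\]
For vector fields $p,\tilde p$, write $\langle p,\tilde p\rangle=\int p^\top\tilde p\,d\lambda$. The independence of $C^i_0$ and $W^i_0$ gives
\begin{equation}\label{eq:factor}
\K_\lambda(h,\varsigma_{x,u})=\langle\phi_{x,u},\Phi h\rangle .
\end{equation}
Since $\sigma\in C^2_b$, the following bounds hold whenever $|x|,|\tilde x|\le C_x$ and $|c|,|\tilde c|\le R$:
\begin{equation}\label{eq:phi}
\begin{gathered}
\|\varsigma_{x,u}\|_{C^2}\lesssim1,\qquad|\phi_{x,u}(\theta)|\lesssim1,\qquad|\Phi h(\theta)|\lesssim\|h\|_{C^2},\\
|\phi_{x,u}(\theta)-\phi_{\tilde x,\tilde u}(\tilde\theta)|\lesssim|\theta-\tilde\theta|+|u-\tilde u|+(1+|w|)|x-\tilde x|.
\end{gathered}
\end{equation}
Let $\mathbb B$ be the Banach space of bounded continuous maps from $\Theta=[-K_c,K_c]\times\R^d$ to $\R^{1+d}$, with the supremum norm. Consider the equation
\begin{equation}\label{eq:p}
\begin{aligned}
p_t(\theta)&=-\alpha\int_0^t\!\!\int_D\Gamma_s(H,\theta)\,\mu(dH)\,ds,\\
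\Gamma_s(H,\theta)&=\big(\langle p_s,\phi_{x,u}\rangle-y\big)\,\phi_{x,u}(\theta).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:limit}
Equation \eqref{eq:p} has a unique continuous solution $p:[0,T]\to\mathbb B$, which is bounded and Lipschitz in $t$. The unique solution of \eqref{eq:ode} is $g_t(h)=\langle p_t,\Phi h\rangle$. For $s,t\le T$, $H,\tilde H\in D$ and $\theta\in\Theta$,
\begin{equation}\label{eq:Gamma}
|\Gamma_t(H,\theta)-\Gamma_s(\tilde H,\theta)|\lesssim|t-s|+(1+|w|)|H-\tilde H|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, equation \eqref{eq:p} has the form $\dot p=\mathcal Ap+b$, $p_0=0$, where $b\in\mathbb B$ and $\mathcal A$ is a bounded linear operator on $\mathbb B$. Its unique solution is $p_t=\int_0^te^{s\mathcal A}b\,ds$, which proves the first claim.

Pairing \eqref{eq:p} with $\Phi h$ and using \eqref{eq:factor} shows that the bounded functionals $h\mapsto\langle p_t,\Phi h\rangle$ solve \eqref{eq:ode}. Conversely, let $g$ be any solution. Define a continuous curve $\tilde p$ in $\mathbb B$ by the right side of \eqref{eq:p}, with $g_s(\varsigma_{x,u})$ in place of $\langle p_s,\phi_{x,u}\rangle$. Then \eqref{eq:ode} says that $g_t(h)=\langle\tilde p_t,\Phi h\rangle$. Hence $\tilde p$ solves \eqref{eq:p}, and $\tilde p=p$.

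Finally, \eqref{eq:phi} and $\E|W^1_0|<\infty$ show that $\langle p_t,\phi_{x,u}\rangle-y$ is bounded and Lipschitz on $[0,T]\times D$. Multiplying by $\phi_{x,u}(\theta)$ and using \eqref{eq:phi} again gives \eqref{eq:Gamma}.
\end{proof}

\subsection{Displacement of a hidden unit}\label{SS:unit}

From now on, $k\le NT$. The prediction and the residual of the limit,
\[
\bar Y_k=g_{k/N}(\varsigma_{X_k,u_k}),\qquad\bar r_k=\bar Y_k-Y_k,
\]
satisfy $|\bar Y_k|+|\bar r_k|\lesssim1$ by Lemma \ref{lem:limit}. Define
\[
\fe_k=\frac1N\sum_{m<k}|r_m-\bar r_m|,\qquad a_k=N^{-\epsilon_*}+\E\fe_k.
\]
We shall bound every error by a multiple of $a_k$. This sequence is nondecreasing, and each of $N^{-1/2}$, $\delta$ and $N^{1/2-\beta}$ is at most $a_0$.

Since $\bar r_m$ is bounded, $\Delta_k\lesssim\delta(1+\fe_k)\le\delta+\fe_k$. Together with $\Delta_k\lesssim1$, this gives $\Delta_k^2/\delta\lesssim\Delta_k+\Delta_k\fe_k\lesssim\delta+\fe_k$. Taking expectations and applying Lemma \ref{lem:memory}, we obtain
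\begin{equation}\label{eq:small}
\E\Delta_k+\delta^{-1}\E[\Delta_k^2]+\E|v_k-u_k|\lesssim a_k.
\end{equation}

\begin{lemma}\label{lem:unit}
The error $E^i_k=\delta^{-1}(\theta^i_k-\theta^i_0)-p_{k/N}(\theta^i_0)$ satisfies $\E|E^i_k|\lesssim a_k$.
\end{lemma}

\begin{proof}
The first two lines of \eqref{eq:sgd} read $\theta^i_{m+1}-\theta^i_m=-\frac{\alpha\delta}N r_m\phi_{X_m,v_m}(\theta^i_m)$. Moreover, $\Gamma_{m/N}(H_m,\theta)=\bar r_m\phi_{X_m,u_m}(\theta)$. Summing over $m$ and subtracting \eqref{eq:p} gives
\begin{align*}
-\frac{E^i_k}\alpha
&=\frac1N\sum_{m<k}\Big[r_m\phi_{X_m,v_m}(\theta^i_m)-\bar r_m\phi_{X_m,u_m}(\theta^i_0)\Big]\\
&\quad+\frac1N\sum_{m<k}\Big[\Gamma_{m/N}(H_m,\theta^i_0)-\int_D\Gamma_{m/N}(H,\theta^i_0)\,\mu(dH)\Big]\\
&\quad+\int_0^{k/N}\!\!\int_D\big[\Gamma_{\lfloor Ns\rfloor/N}(H,\theta^i_0)-\Gamma_s(H,\theta^i_0)\big]\,\mu(dH)\,ds.
\end{align*}
In the first line, add and subtract $\bar r_m\phi_{X_m,v_m}(\theta^i_m)$. By \eqref{eq:phi} and Lemma \ref{lem:apriori}, the $m$th summand has norm $\lesssim|r_m-\bar r_m|+\Delta_m+|v_m-u_m|$. By \eqref{eq:small}, the first line is therefore $\lesssim a_k$ in $L^1$.

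In the second line, condition on $\theta^i_0$, which is independent of $(H_m)$. The functions $\Gamma_{m/N}(\cdot,\theta^i_0)$ are then deterministic, with Lipschitz constant $\lesssim1+|W^i_0|$ by \eqref{eq:Gamma}. Applying \eqref{eq:variance} to each coordinate bounds the conditional $L^1$ norm by $C_T(1+|W^i_0|)N^{-1/2}$. So the second line is $\lesssim N^{-1/2}$ in $L^1$.

The third line has norm $\lesssim1/N$ by \eqref{eq:Gamma}.
\end{proof}

\subsection{Linearising the output}\label{SS:linear}

The empirical counterpart of $g_{k/N}(h)=\langle p_{k/N},\Phi h\rangle$ is
\[
\ell_k(h)=\frac1N\sum_{i=1}^Np_{k/N}(\theta^i_0)^\top\Phi h(\theta^i_0).
\]

\begin{lemma}\label{lem:linear}
There is a random variable $\cR_k$ with $\E\cR_k\lesssim a_k$ such that, almost surely, for all $h\in C^2_b(\R^d)$ simultaneously,
\[
|g^N_k(h)-g^N_0(h)-\ell_k(h)|\le\cR_k\|h\|_{C^2}.
\]
\end{lemma}

\begin{proof}
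On the convex set $\{|c|\le R\}$, the Hessian of $\theta\mapsto c\,h(w)$ has norm $\lesssim\|h\|_{C^2}$. Since $N^{-\beta}=1/(N\delta)$, Taylor's formula and Lemma \ref{lem:apriori} give
\[
\bigg|g^N_k(h)-g^N_0(h)-\frac1N\sum_{i=1}^N\frac{(\theta^i_k-\theta^i_0)^\top}{\delta}\,\Phi h(\theta^i_0)\bigg|\lesssim\frac{\Delta_k^2}\delta\|h\|_{C^2}.
\]
We may thus take $\cR_k=C_T\big(\Delta_k^2/\delta+\frac1N\sum_i|E^i_k|\big)$. Its expectation is bounded by \eqref{eq:small} and Lemma \ref{lem:unit}.
\end{proof}

Because this bound holds path by path, it applies to the random test function $\varsigma_{X_k,v_k}$. The term $g^N_0(\varsigma_{X_k,v_k})$ needs a separate argument: $v_k$ depends on the initial parameters, so \eqref{eq:sampling} cannot be applied directly. We use the fact that $v_k$ is a bounded scalar.

\begin{lemma}\label{lem:initial}
We have $\E|g^N_0(\varsigma_{X_k,v_k})|\lesssim N^{1/2-\beta}$.
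\end{lemma}

\begin{proof}
Let $I(u)=g^N_0(\varsigma_{X_k,u})=N^{-\beta}\sum_iC^i_0\,\sigma((W^i_0)^\top X_k+u)$. For fixed $u$, the summands of $I(u)$ and of $I'(u)$ are bounded, and they are centred given the data. By \eqref{eq:sampling}, $\E|I(u)|+\E|I'(u)|\lesssim N^{1/2-\beta}$ uniformly in $u$. Now take expectations in
\[
|I(v_k)|\le|I(0)|+\int_{-R}^R|I'(u)|\,du.\qedhere
\]
\end{proof}

\subsection{Closing the estimate}\label{SS:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Existence and uniqueness were shown in Lemma \ref{lem:limit}. Lemma \ref{lem:linear} with $h=\varsigma_{X_k,v_k}$ gives
\begin{align*}
|\hat Y_k-\bar Y_k|&\lesssim\cR_k+|g^N_0(\varsigma_{X_k,v_k})|+|\ell_k(\varsigma_{X_k,v_k})-\ell_k(\varsigma_{X_k,u_k})|\\
&\quad+|\ell_k(\varsigma_{X_k,u_k})-g_{k/N}(\varsigma_{X_k,u_k})|.
\end{align*}
The first two terms have expectation $\lesssim a_k$ by Lemmas \ref{lem:linear} and \ref{lem:initial}. The third is $\lesssim|v_k-u_k|$ by \eqref{eq:phi} and the boundedness of $p$, so \eqref{eq:small} applies to it. The fourth has expectation $\lesssim N^{-1/2}$, by \eqref{eq:sampling} with $\zeta=(X_k,u_k)$. Hence
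\begin{equation}\label{eq:prediction}
\E|\hat Y_k-\bar Y_k|\lesssim a_k.
\end{equation}
Since $\psi^N$ is $1$-Lipschitz,
\[
|r_k-\bar r_k|=|\psi^N(\hat Y_k)-\bar Y_k|\le|\hat Y_k-\bar Y_k|+|\psi^N(\bar Y_k)-\bar Y_k|.
\]
As $|\bar Y_k|\lesssim1$, the last term is bounded and vanishes once $N$ exceeds a deterministic constant. It is therefore $\lesssim N^{-\epsilon_*}\le a_k$, and
\[
a_{k+1}=a_k+\frac1N\E|r_k-\bar r_k|\le\Big(1+\frac{C_T}N\Big)a_k.
\]
It follows that $a_k\le e^{TC_T}a_0\lesssim N^{-\epsilon_*}$ for all $k\le NT$. With \eqref{eq:prediction}, this proves the claim about the predictions.

Now fix $h\in C^2_b(\R^d)$ and $t\le T$, and let $k=\lfloor Nt\rfloor$. By Lemma \ref{lem:linear},
\[
|g^N_k(h)-g_t(h)|\le\cR_k\|h\|_{C^2}+|g^N_0(h)|+|\ell_k(h)-g_{k/N}(h)|+|g_{k/N}(h)-g_t(h)|.
\]
We apply \eqref{eq:sampling} to the two middle terms and the Lipschitz continuity of $p$ to the last. This gives
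\[
\E|g^N_k(h)-g_t(h)|\lesssim\big(a_k+N^{1/2-\beta}+N^{-1/2}+N^{-1}\big)\|h\|_{C^2}\lesssim N^{-\epsilon_*}\|h\|_{C^2},
\]
which is \eqref{eq:main}.
\end{proof}

\appendix

\section{A-priori Bound on the Parameters}\label{S:apriori}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
Let $c_k=1+\max_i|C^i_k|$. Assumption \ref{as:clip} gives $|\psi^N(y)|\le|y|$, and \eqref{eq:forward} gives $|\hat Y_k|\le C_\sigma c_k/\delta$. Hence $\delta|r_k|\le(C_\sigma+C_y)c_k$. The first line of \eqref{eq:sgd} now yields
\[
c_{k+1}\le\Big(1+\frac{\alpha C_\sigma(C_\sigma+C_y)}N\Big)c_k,\qquad c_0\le1+K_c.
\]
So, for $k\le NT$, we have $c_k\lesssim1$, then $\delta|r_k|\lesssim1$, and then $\Delta_k\lesssim1$. Since $C^i_k$, $S^i_k$, $J^i_k$ and $X_k$ are all bounded, each of the three increments in \eqref{eq:sgd} has norm $\lesssim\delta|r_k|/N$. Summing them gives the first assertion. The bounds on $C^i_k$ and $v_k$ follow, the latter because $|v_k|\le C_\sigma\max_j|B^j_k|$.
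\end{proof}

\begin{thebibliography}{99}

\bibitem{Elman}
Elman JL. Finding structure in time. Cognitive Science. 1990;14(2):179--211.

\bibitem{JGH}
Jacot A, Gabriel F, Hongler C. Neural tangent kernel: convergence and generalization in neural networks. Advances in Neural Information Processing Systems. 2018;31.

\bibitem{COB}
Chizat L, Oyallon E, Bach F. On lazy training in differentiable programming. Advances in Neural Information Processing Systems. 2019;32. arXiv:1812.07956.

\bibitem{MMN}
Mei S, Montanari A, Nguyen PM. A mean field view of the landscape of two-layer neural networks. Proceedings of the National Academy of Sciences. 2018;115(33):E7665--E7671.

\bibitem{YS}
Yu J, Spiliopoulos K. Normalization effects on shallow neural networks and related asymptotic expansions. arXiv:2011.10487.

\bibitem{ALM}
Agazzi A, Lu J, Mukherjee S. Global optimality of Elman-type RNN in the mean-field regime. arXiv:2303.06726.

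\bibitem{CE}
Cayci S, Eryilmaz A. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

\bibitem{LSS}
Lam SCH, Sirignano J, Spiliopoulos K. Kernel limit for a class of recurrent neural networks trained on ergodic data sequences. arXiv:2308.14555. Numbering refers to the revised version with this title.

\bibitem{LSW}
Lam S, Sirignano J, Wang Z. Weak convergence analysis of online neural actor-critic algorithms. arXiv:2403.16825.

\bibitem{RTRL}
Lam SCH, Sirignano J, Spiliopoulos K. Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks. arXiv:2501.08040.

\bibitem{Sznitman}
Sznitman AS. Topics in propagation of chaos. In: \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX. Lecture Notes in Mathematics 1464. Springer; 1991. p.~165--251.

\bibitem{Khasminskii}
Khasminskii RZ. On stochastic processes defined by differential equations with a small parameter. Theory of Probability and Its Applications. 1966;11(2):211--228.

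\bibitem{Kifer}
Kifer Y. Averaging in difference equations driven by dynamical systems. Ast\'erisque. 2003;287:103--123.

\bibitem{JO}
Joulin A, Ollivier Y. Curvature, concentration and error estimates for Markov chain Monte Carlo. Annals of Probability. 2010;38(6):2418--2442.

\bibitem{Villani}
Villani C. Optimal Transport: Old and New. Springer; 2009.

\end{thebibliography}

\end{document}
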